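# Phase transitions of the substitution principle for Schott's statistic with heavy-tailed regression residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, regressing out covariates affects Schott's statistic only by replacing the sample size with the residual degrees of freedom. When only the mean is removed, this substitution is known to hold for every tail index $\alpha$. We ask whether it survives a general regression. The substituted mean is exact for all error laws if and only if the permutation symmetries of the design act irreducibly on the residual space. When the dimension, sample size and residual degrees of freedom are comparable, the substituted central limit theorem holds for every design if $\alpha>3$. For $\alpha<3$ we find an explicit bias governed by the leverages. For partial correlations of i.i.d. data given proportionally many variables, a second critical index appears: in the range $2<\alpha<3$, the substituted centering is correct if and only if $x^{5/2}\mathbb P(|X|>x)\to0$. We compute the resulting shift and give a corrected statistic that requires no knowledge of the tail.

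**Keywords:** Heavy tails, Leverage, Partial correlation, Schott's statistic, Substitution principle

**Mathematics Subject Classification:** 62H15, 60F05

## 1. Introduction

Let $\mathbf y_1,\dots,\mathbf y_p\in\mathbb R^n$ record $p$ responses on the same $n$ units, and consider the model
$$\mathbf y_i=\mathbf Z\boldsymbol\beta_i+c_i\mathbf X_i,\qquad i=1,\dots,p.$$
The design $\mathbf Z$ contains the intercept $\mathbf 1$, and $\boldsymbol\beta_i$ and $c_i>0$ are unknown. We wish to test whether the responses are independent given $\mathbf Z$. Under the null hypothesis, which is in force throughout, the entries of $\mathbf X_1,\dots,\mathbf X_p$ are i.i.d. copies of a nondegenerate variable $X$.

Let $H$ be the projection onto the column space of $\mathbf Z$, and put $M=I-H$ and $m=\operatorname{rank}M$. The residual correlation matrix and the statistic of Schott (2005) are
$$U_i=\frac{M\mathbf X_i}{\|M\mathbf X_i\|},\qquad \mathbf R=(U_i^\top U_j)_{p\times p},\qquad T=\operatorname{tr}(\mathbf R^2).$$
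If $M\mathbf X_i=0$, we draw $U_i$ uniformly from the unit sphere of the residual space, that is, of the range of $M$.

For Gaussian errors, the design matters only through $m$ (Fisher, 1924). This suggests the centered statistic
$$T_0=T-p-\frac{p(p-1)}{m}.$$
Following Zheng, Bai and Yao (2015), we call the replacement of $n$ by $m$ the *substitution principle*. To describe what is known under heavy tails, let $X$ be regularly varying with index $\alpha$, standardized if $\alpha>2$. Put $a=\alpha/2$ and
$$\kappa=\begin{cases}(1-a)/n,&\alpha<2,\\ \Gamma(1+a)\Gamma(2-a)\,\mathbb P(|X|>\sqrt n),&2<\alpha<3.\end{cases}$$

**Theorem 1.1** (Chen, Pan and Wang, 2026, in the case $p\asymp n$). *Let $\mathbf Z=\mathbf 1$ and $\alpha\notin\{2,3\}$. Then $\mathbb ET_0=0$. Moreover, $nT_0/(2p)\xrightarrow{d}N(0,1)$ if $\alpha>3$, and $T_0/(p\kappa\sqrt{2n})\xrightarrow{d}N(0,1)$ if $\alpha<3$.*

Thus removing the sample mean costs exactly one degree of freedom, even when the population has no mean. Does each further covariate also cost exactly one?

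We have not found this question in the literature. Without covariates, Li, Pan, Xie and Zhou (2024) showed that $x^3\mathbb P(|X|>x)\to0$ is necessary and sufficient for the universal central limit theorem (CLT) for linear spectral statistics of $\mathbf R$. Heiny, Hu and Seo (2026) treated $T$ for symmetric data and general growth of $p$, and found non-Gaussian limits at a critical dimension. In their setting too, the mean of $T$ does not depend on the population.

With covariates, $T$ is equivalent to the statistic of Breusch and Pagan (1980). The bias adjustment of Pesaran, Ullah and Yamagata (2008) assumes Gaussian errors. The extension by Li and Yao (2021) assumes six moments and a fixed number of regressors. These two papers allow the regressors to vary with the response. We use a common design, but allow order $n$ covariates and assume neither moments nor symmetry.

Our starting point is the identity
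$$\mathbb ET_0=p(p-1)\|D\|^2,\qquad D=\Sigma-\frac Mm,\qquad \Sigma=\mathbb E\,U_1U_1^\top, \tag{1}$$
which follows from $\mathbb E(U_1^\top U_2)^2=\|\Sigma\|^2$ and $\operatorname{tr}\Sigma=1$. Residuals are in general not exchangeable, so $D$ need not vanish. We evaluate it by interchanging two errors whose observations have different leverages. For random designs we also use a recursion: adding a covariate changes $M$ by a rank-one projection whose direction is itself distributed as a normalized residual.

The results are as follows.

1. We characterize the designs for which the substituted mean is exact (Theorem 2.2).
2. For fixed designs, we find the asymptotic bias and variance. When the leverages stay below $1/2$, this gives a necessary and sufficient condition for the substituted CLT (Theorem 2.4).
3. For partial correlations of i.i.d. data, we find the critical index $5/2$ and the exact shift. When $\alpha<2$, the principle already breaks down at order $\sqrt n$ covariates (Theorem 2.6).
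4. We construct a corrected statistic that does not involve $\alpha$ (Theorem 2.8).

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The matrix $A^\circ$ is $A$ with its diagonal set to zero, and $e_k$ is the $k$th coordinate vector. Positive constants $c,C$ do not depend on $n$.

## 2. Main results

The asymptotic results use the following assumption.

**Assumption 2.1.** We have $p\asymp n$ and $\mathbb P(|X|>x)=x^{-\alpha}l(x)$, where $l$ is slowly varying, $\alpha>0$ and $\alpha\notin\{2,3\}$. If $\alpha>2$, we take $\mathbb EX=0$ and $\mathbb EX^2=1$, without loss of generality.

### 2.1 Exact substitution

Let $\mathcal G$ be the group of permutation matrices that preserve the column space of $\mathbf Z$.

**Theorem 2.2.** *Fix $n$, $p\ge2$, a design with $m\ge1$, and any $\alpha>0$. The following are equivalent.*

1. *$\mathbb ET_0=0$ for every error law.*
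2. *$\mathbb ET_0=0$ for every error law that has a density and is regularly varying with index $\alpha$.*
3. *The residual space has no nonzero proper $\mathcal G$-invariant subspace.*

For $\mathbf Z=\mathbf 1$, the group consists of all permutations, and we recover the mean in Theorem 1.1.

### 2.2 Fixed designs

Let $h_k=H_{kk}$ be the leverages, and put
$$\mu_k=1-h_k,\qquad \bar\mu=\frac mn,\qquad \Delta=\sum_{k=1}^n(\mu_k-\bar\mu)^2 .$$

**Assumption 2.3.** We have $m\ge cn$. If $\alpha<2$, we also have $\max_kh_k\le1-c$.

Let $v_k=Me_k/\sqrt{\mu_k}$, with $v_k=0$ if $\mu_k=0$, and let $\rho_{kl}=v_k^\top v_l$. Put $\theta_k=\mu_k/s$, where $s=\bar\mu$ if $\alpha>2$ and $s=(n^{-1}\sum_k\mu_k^a)^{1/a}$ if $\alpha<2$. For $\alpha<3$ define
$$\Lambda=\frac1{(1-a)^2}\sum_{k,l}\theta_k^a\theta_l^a\Big(\rho_{kl}^2-\frac1m\Big),\qquad \sigma^2=\kappa^2\sum_{k,l}\theta_k^a\theta_l^a\rho_{kl}^4 .$$
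For $\alpha>3$ put $\sigma^2=2/m^2$. Throughout, $N_n$ denotes a sequence converging in distribution to $N(0,1)$.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.3 hold.*

*(i) If $\alpha>3$, then $mT_0/(2p)\xrightarrow{d}N(0,1)$.*

*(ii) If $\alpha<3$, then $\sigma\asymp\sqrt n\,\kappa$, $0\le\Lambda\le C\Delta$, and*
$$\frac{T_0}{\sqrt2\,p\sigma}=N_n+\frac{p\kappa^2\Lambda}{\sqrt2\,\sigma}+o_P(1+\sqrt n\,\kappa\Delta).$$

*(iii) If $\alpha<3$ and $\max_kh_k\le\frac12-c$, then $\Lambda\asymp\Delta$. Hence $T_0/(\sqrt2p\sigma)\xrightarrow{d}N(0,1)$ if and only if $\sqrt n\,\kappa\Delta\to0$. It tends to $+\infty$ in probability if $\sqrt n\,\kappa\Delta\to\infty$.*

**Remark 2.5.** We have $\Lambda=0$ exactly when $\sum_k\mu_k^av_kv_k^\top$ is a multiple of $M$. This is the equation defining the position of Lewis (1978) for the residual space as a subspace of $\ell_\alpha^n$. The bound $1/2$ in (iii) keeps the Hadamard square $M\circ M$ well conditioned, as in Cattaneo, Jansson and Newey (2018).

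### 2.3 Partial correlations of i.i.d. data

Now let the covariates be $d$ further independent variables from the same population:
$$\mathbf Z=(\mathbf 1,\mathbf X_{p+1},\dots,\mathbf X_{p+d}),\qquad d\le(1-c)n.$$
Then $\mathbf R$ is the sample partial correlation matrix of $p$ variables given $d$ others, and $m=n-d-1$ with probability tending to one.

**Theorem 2.6.** *Let Assumption 2.1 hold.*

*(i) If $\alpha>3$, then $mT_0/(2p)\xrightarrow{d}N(0,1)$.*

*(ii) If $2<\alpha<3$, then, with $\lambda_n=pd\kappa^2\sqrt{n/2}$,*
$$\frac{T_0}{p\kappa\sqrt{2n}}=N_n+K_\alpha\lambda_n+o_P(1+\lambda_n),$$
*where*
$$K_\alpha=\frac{1}{(a-1)^3\,\Gamma(a+1)}\left\{\Gamma(a+2)-\frac{2\Gamma(2a+1)}{\Gamma(a+1)}+\frac{\Gamma(3a)}{\Gamma(2a)}\right\}>0.$$

*(iii) If $\alpha<2$ and $d=o(n)$, then $T_0/(p\kappa\sqrt{2n})\xrightarrow{d}N(0,1)$ if and only if $d=o(\sqrt n)$. It tends to $+\infty$ in probability if $d/\sqrt n\to\infty$.*

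When $d\asymp n$ in (ii), we have $\lambda_n\asymp n^{5/2}\mathbb P(|X|>\sqrt n)^2$. The standard normal limit therefore holds if and only if
$$x^{5/2}\,\mathbb P(|X|>x)\to0,\qquad x\to\infty.$$
If this product tends instead to $L\in(0,\infty)$, while $p/n\to y$ and $d/n\to\delta$, then
$$\frac{T_0}{p\kappa\sqrt{2n}}\xrightarrow{d}N\Big(\frac{25\pi^2K_{5/2}}{128\sqrt2}\,y\delta L^2,\ 1\Big),\qquad K_{5/2}\approx0.566 .$$

**Remark 2.7** (Origin of the index $5/2$). Informally, about $dn\kappa$ covariate entries are of order $\sqrt n$, and each moves one leverage by a constant amount. Thus $\Delta\approx dn\kappa$. The quantity $\sqrt n\,\kappa\Delta$ of Theorem 2.4 then becomes $dn^{3/2}\kappa^2$, with one factor $\kappa$ from the responses and one from the covariates.

### 2.4 A corrected statistic

Group the observations according to the value of $\lfloor\sqrt n\,h_k\rfloor$. This gives at most $\sqrt n+1$ classes $I_r$. Define vectors $\pi_i$ and a matrix $\Omega$ by
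$$\pi_{ir}=\sum_{k\in I_r}U_{ik}^2,\qquad \Omega_{rr'}=\sum_{k\in I_r}\sum_{l\in I_{r'}}M_{kl}^2 .$$
Matrices of this form appear in the variance estimators of Rao (1970). With $\Omega^+$ the Moore–Penrose inverse, put
$$t_{ij}=(U_i^\top U_j)^2-\pi_i^\top\Omega^+\pi_j,\qquad T^*=\frac{\sum_{i\ne j}t_{ij}}{\big(2\sum_{i\ne j}t_{ij}^2\big)^{1/2}} .$$

**Theorem 2.8.** *Under Assumptions 2.1 and 2.3, $T^*\xrightarrow{d}N(0,1)$.*

If all leverages are equal, then $t_{ij}=(U_i^\top U_j)^2-1/m$, so the correction reduces to the usual substitution.

## 3. Application

We consider tests that reject independence for large values of the standardized statistic. The statements about size below are asymptotic consequences of Section 2; no simulations are reported.

### 3.1 Designed experiments

Condition 3 of Theorem 2.2 holds for a balanced one-way layout and for an additive two-way layout with one observation per cell. It fails for a one-way layout containing two different group sizes of at least two. It also fails for simple linear regression on $n\ge4$ distinct points, where $|\mathcal G|\le2$.

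Suppose that half of the observations lie in groups of three and half in groups of four. Then $\Delta\asymp n$. By Theorem 2.4, the test based on $T_0$ has the correct asymptotic size for $\alpha>3$, but its size tends to one for $\alpha\in(0,2)\cup(2,3)$. The test based on $T^*$ has the correct asymptotic size in both cases.

### 3.2 Many heavy-tailed controls

In the model of Section 2.3 with $d\asymp n$, there are three regimes.

| Tail index | Substituted centering | Scale for $T_0$ |
|---|---|---|
| $\alpha>3$ | valid | $2p/m$ |
| $5/2<\alpha<3$ | valid | $p\kappa\sqrt{2n}$, as without covariates |
| $2<\alpha<5/2$ | size tends to one | $p\kappa\sqrt{2n}$, dominated by the bias |

Theorem 2.8, applied conditionally on $\mathbf Z$, shows that $T^*$ is valid in all three.

The asymptotic results do not cover the boundary indices $2$ and $3$. For $\alpha<2$, random covariates can have leverages close to one. In that case we make no claim about $T^*$, or about $T_0$ when $d\asymp n$.

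# Appendix

## A1. Weighted self-normalized variables

Assumptions 2.1 and 2.3 hold in this section. Let $X_1,\dots,X_n$ be the entries of one error vector, and let $U$ be its normalized residual. Since $M\mathbf 1=0$, we may shift and rescale the errors.

For $\alpha>2$ put $x_k=X_k/\sqrt n$. For $\alpha<2$ choose $t_n$ with $n\mathbb P(|X|>t_n)\to1$, and put
$$x_k=(X_k-b_n)/t_n,\qquad b_n=\mathbb E(X\mid |X|\le t_n).$$
Here $|b_n|/t_n\le n^{-\min(1,1/\alpha)+o(1)}=o(n^{-1/2})$. For $\alpha>3$, fix $q\in(3,\min(\alpha,4))$ and define $\kappa=n^{-q/2}$.

Let $\omega(y)=\min(y^2,1)$ if $\alpha<2$, and $\omega(y)=\min(y^2,y)$ if $\alpha>2$. Karamata's theorem (Bingham, Goldie and Teugels, 1989), or the finite $q$th moment when $\alpha>3$, gives
$$\mathbb E\min(x_1^2,1)\le C/n,\qquad \mathbb E\,\omega(x_1^2)\le C\kappa. \tag{A.1}$$
For $\alpha<3$ it also gives weak convergence of finite measures on $(0,\infty)$:
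$$\frac{\omega(y)\,\mathbb P(x_1^2\in dy)}{\mathbb P(x_1^2>1)}\longrightarrow\omega(y)\,\nu(dy),\qquad \nu(dy)=ay^{-a-1}dy. \tag{A.2}$$
In this range write $c_a=\int y^2(1+y)^{-2}\nu(dy)=\Gamma(1+a)\Gamma(2-a)$.

If $2\le r<\alpha$, every homogeneous multilinear polynomial $\Phi$ of degree at most four in independent copies of $X$ satisfies
$$\|\Phi\|_{L^r}\le C\|\Phi\|_{L^2}. \tag{A.3}$$
This follows by induction on the degree from Burkholder's bound $\|\sum\eta_k\|_{L^r}^2\le C\sum\|\eta_k\|_{L^r}^2$ for martingale differences.

The set $J=\{k:\mu_k\ge c/2\}$ has at least $cn/2$ elements. Define
$$S_I=\frac1n+\sum_{k\in I}\mu_kx_k^2,\qquad S=S_{\{1,\dots,n\}},\qquad \xi_k=\frac{\mu_kx_k^2}{S},\qquad w_k=\mathbb E\frac{x_k^2}{S}.$$

**Lemma A1.1.** *If $|I\cap J|\ge c'n$ for a constant $c'>0$, every negative moment of $S_I$ is uniformly bounded. Also $S/s\xrightarrow{d}\zeta$, where $\zeta=1$ if $\alpha>2$, and $\mathbb Ee^{-t\zeta}=\exp\{-\Gamma(1-a)t^a\}$ if $\alpha<2$.*

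*Proof.* Let $\alpha>2$. Hoeffding's inequality for truncated squares gives $\mathbb P(S_I<c_1)\le e^{-c_2n}$, and $S_I\ge1/n$ always. The limit is the weighted law of large numbers.

Let $\alpha<2$ and $1/n\le t\le1$. Since $t_n/\sqrt n\to\infty$, Potter's bounds give
$$\mathbb P(S_I<t)\le\mathbb P(|X|\le Ct_n\sqrt t)^{c'n}\le\exp(-c_2t^{-a/2}).$$
This bounds the negative moments. Replacing $x_k$ by $X_k/t_n$ changes $\sqrt S$ by $o(1)$. The limit now follows from $n\mathbb E(1-e^{-tX^2/t_n^2})\to\Gamma(1-a)t^a$, which holds locally uniformly in $t>0$. ∎

For $\alpha<2$, integrating the Laplace transform gives $\mathbb E\zeta^{-a}=1/\{\Gamma(1+a)\Gamma(1-a)\}$. Thus, for all $\alpha<3$,
$$\kappa\sim c_a\,\mathbb P(x_1^2>1)\,\mathbb E\zeta^{-a}. \tag{A.4}$$

**Lemma A1.2.** *Uniformly in $k\ne l$, with the convention $0/0=0$,*
$$\mathbb E\xi_k\le\frac{C\mu_k}n,\quad \mathbb E\xi_k\xi_l\le\frac{C\mu_k\mu_l}{n^2},\quad \mathbb E\xi_k^2\le C\kappa\mu_k,\quad |w_k-w_l|\le\frac{C\kappa|\mu_k-\mu_l|}{\max(\mu_k,\mu_l)}.$$
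*If $\alpha<3$, put $\phi_k=\mu_k^{a-1}/\{(1-a)s^a\}$. Then, uniformly in $k$ and in $l\in J$,*
$$\mathbb E\xi_k^2=\kappa\theta_k^a+o(\kappa\mu_k),\qquad w_k-w_l=\kappa(\phi_k-\phi_l)+o(\kappa|\mu_k-\mu_l|).$$

*Proof.* Let $z$ be $S$ with terms $k$ and $l$ removed. It is independent of $(x_k,x_l)$ and has bounded negative moments. We have $x_k^2/S\le x_k^2/z$. For $\alpha<2$ we also have $x_k^2/S\le C(1+z^{-1})\min(x_k^2,1)$. These inequalities prove the first two bounds.

Next,
$$\frac{\max(\mu_k,\mu_l)\,y^2}{(\mu_ky+z)(\mu_ly+z)}\le\min\Big\{\frac{y^2}{z^2},\frac yz,\frac1{\min(\mu_k,\mu_l)}\Big\}\le C(1+z^{-2})\,\omega(y). \tag{A.5}$$
Replacing $\mu_l$ by $\mu_k$ in (A.5) and using (A.1) proves the third bound.

Let $\tilde S$ be $S$ with $x_k$ and $x_l$ interchanged, so that $\tilde S-S=-(\mu_k-\mu_l)(x_k^2-x_l^2)$. Averaging over the interchange gives $w_k=w_l$ if $\mu_k=\mu_l$, and otherwise
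$$\frac{w_l-w_k}{\mu_k-\mu_l}=\frac12\,\mathbb E\frac{(x_k^2-x_l^2)^2}{S\tilde S}=\mathbb E\frac{x_k^4}{S\tilde S}-\mathbb E\frac{x_k^2x_l^2}{S\tilde S}. \tag{A.6}$$
Together with (A.5), this proves the fourth bound. The last expectation in (A.6) is $O(n^{-2})$, by the argument used for $\mathbb E\xi_k\xi_l$.

For the asymptotic statements, it suffices to consider subsequences on which $\mu_k\to u$, $\mu_l\to v>0$ and $s\to s_0$. Condition on all variables except $x_k$ and apply (A.2). By (A.5), the conditional expectation of $x_k^4/(\kappa S\tilde S)$ is at most $C(1+z^{-2})$, so it is uniformly integrable. Lemma A1.1 and (A.4) give
$$\frac1\kappa\,\mathbb E\frac{x_k^4}{S\tilde S}\to\frac{1}{c_a\mathbb E\zeta^{-a}}\,\mathbb E\int\frac{y^2\,\nu(dy)}{(uy+s_0\zeta)(vy+s_0\zeta)}=s_0^{-a}\int_0^1\{tu+(1-t)v\}^{a-2}dt.$$
The equality uses $1/(AB)=\int_0^1\{tA+(1-t)B\}^{-2}dt$. The right side is the limit of $(\phi_l-\phi_k)/(\mu_k-\mu_l)$, as required.

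The same argument gives $\mathbb E\xi_k^2/(\kappa\mu_k)\to s_0^{-a}u^{a-1}$. Both limits remain valid for $u=0$, which can occur only when $a>1$. ∎

**Lemma A1.3.** *If $B$ is symmetric with zero diagonal, then $\mathbb E(x^\top Bx/S)^2\le C\|B\|^2/n^2$.*

*Proof.* Split the indices into three blocks, each containing at least $\lfloor|J|/3\rfloor$ elements of $J$. The matrix $B$ is a sum of six symmetric pieces, each involving at most two blocks. We may therefore assume that $B$ does not involve some block $I$. Then $S\ge z:=S_I$, and $z$ is independent of the variables in $x^\top Bx$. For $\alpha>2$, we conclude from $\mathbb E(x^\top Bx)^2=2\|B\|^2/n^2$.

For $\alpha<2$, put $\chi_k=1\{|X_k|>t_n\}$ and $\hat x_k=(1-\chi_k)x_k$. The $\hat x_k$ are centered with variance at most $C/n$, and $\|x-\hat x\|^2\le S/c$. Expand $x=\hat x+(x-\hat x)$ and apply the Cauchy–Schwarz inequality to get
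$$\Big(\frac{x^\top Bx}{S}\Big)^2\le C\Big\{\frac{(\hat x^\top B\hat x)^2}{z^2}+\frac1z\sum_k\chi_k(B\hat x)_k^2+\sum_{k\ne l}\chi_k\chi_lB_{kl}^2\Big\}.$$
Since $\mathbb E\chi_k\le C/n$ and $(B\hat x)_k$ is independent of $\chi_k$, each term has the required expectation. ∎

## A2. Proofs for fixed designs

*Proof of Theorem 2.2.* The symmetric matrix $\Sigma$ commutes with $\mathcal G$, so its eigenspaces are invariant. Under condition 3 it must equal $M/m$, and (1) gives condition 1. Condition 1 clearly implies condition 2.

Suppose that condition 2 holds and condition 3 fails. Then $m\ge2$. Subtracting a multiple of $M$ from the projection onto a nonzero proper invariant subspace gives a nonzero traceless matrix $A=MAM$ that commutes with $\mathcal G$. Put $f(x)=x^\top Ax/x^\top Mx$, a bounded function.

By (1), $\int f\,dF^{\otimes n}=0$ for every law $F$ in condition 2. Mixing in a Pareto law with vanishing weight extends this to every compactly supported law with a density.

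We now use the polarization argument of Halmos (1946). Take $F=\sum_kt_kF_k$, with $F_k$ uniform on a short interval about $x_k$. Extract the coefficient of $t_1\cdots t_n$ and shrink the intervals. This gives the identity of rational functions
$$\sum_{\tau}\frac{(\tau x)^\top A(\tau x)}{(\tau x)^\top M(\tau x)}=0,$$
where $\tau$ runs over all permutation matrices.

The denominators are positive semidefinite forms of rank at least two, so they are irreducible over $\mathbb R$. They have equal traces, so two of them are proportional only if they are equal. The terms with denominator $x^\top Mx$ are those with $\tau\in\mathcal G$, and they sum to $|\mathcal G|f(x)$. Clearing the distinct denominators shows that $x^\top Mx$ divides $x^\top Ax$. Hence $A$ is a multiple of $M$, a contradiction. ∎

For a random symmetric matrix $G$ with i.i.d. copies $G_i$, put
$$\|G\|_*=\big(\mathbb E\langle G_1,G_2\rangle^2\big)^{1/4}.$$
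This is the Schatten 4-norm of the map $L:A\mapsto\langle G,A\rangle\in L^2$. It is therefore a norm, and $\|G\|_*^2\le\mathbb E\|G\|^2$. It does not increase under centering, orthogonal projection, or multiplication by a random variable bounded by one.

The second-moment operator of $G$ is $L^*L$, and $\langle G_1,G_2\rangle$ is the kernel of $LL^*$. Hölder's inequality for Schatten norms gives the following stability property.

**(S)** If $\|G\|_*^2=O(\sigma)$ and $\|F-G\|_*^2=o(\sigma)$, then $\mathbb E(\langle F_1,F_2\rangle-\langle G_1,G_2\rangle)^2=o(\sigma^2)$. The second-moment operators of $F$ and $G$ also differ by $o(\sigma)$ in Hilbert–Schmidt norm.

The next lemma follows the martingale method of Hall (1984).

**Lemma A2.1.** *Let $(F_i,G_i)$, $i\le p$, be i.i.d. and centered, with $p\to\infty$. Suppose that the covariance operator $\mathcal C$ of $G$ satisfies $\|\mathcal C\|_{HS}\sim\sigma$ and $\|\mathcal C\|_{op}=o(\sigma)$, and that $\|F-G\|_*^2=o(\sigma)$. Assume one of the following:*

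*(a) $\|G\|\le C$ and $p\sigma\to\infty$;*

*(b) $\mathbb E|\langle G_1,G_2\rangle|^3\le C\sigma^3$.*

*Then*
$$\frac{\sum_{i\ne j}\langle F_i,F_j\rangle}{\sqrt2\,p\sigma}\xrightarrow{d}N(0,1),\qquad \frac{\sum_{i\ne j}\langle F_i,F_j\rangle^2}{p^2\sigma^2}\xrightarrow{P}1. \tag{A.7}$$

*Proof.* By (S) and the orthogonality of degenerate kernels, we may take $F=G$. Put $g_{ij}=\langle G_i,G_j\rangle$ and $\gamma_i=\langle G_i,\mathcal CG_i\rangle=\mathbb E(g_{ij}^2\mid G_i)$. In both cases,
$$\mathbb E|g_{12}|^3=o(p\sigma^3),\qquad \mathbb E\gamma_1^{3/2}=o(\sqrt p\,\sigma^3).$$
In case (a) this follows from $|g_{12}|\le C$ and $\gamma_1\le C\sigma$. In case (b) it follows from Jensen's inequality.

Consider the martingale differences $\eta_j=\sum_{i<j}g_{ij}$. Rosenthal's inequality, applied conditionally on $G_j$, gives
$$\sum_j\mathbb E|\eta_j|^3\le C\big(p^{5/2}\mathbb E\gamma_1^{3/2}+p^2\mathbb E|g_{12}|^3\big)=o(p^3\sigma^3).$$
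The conditional variances sum to
$$\sum_i(p-i)\gamma_i+2\sum_{i<j}(p-j)\langle G_i,\mathcal CG_j\rangle .$$
The second sum has second moment at most $Cp^4\operatorname{tr}\mathcal C^4=o(p^4\sigma^4)$. For the first we use the inequality $\mathbb E|\sum\delta_i|^{3/2}\le2\sum\mathbb E|\delta_i|^{3/2}$ for martingale differences (von Bahr and Esseen, 1965). It shows that this sum is $(\frac12+o_P(1))p^2\sigma^2$. The martingale CLT gives the first assertion.

Applying the same inequality twice gives
$$\mathbb E\Big|\sum_{i<j}(g_{ij}^2-\gamma_i-\gamma_j+\mathbb E\gamma_1)\Big|^{3/2}\le Cp^2\mathbb E|g_{12}|^3=o(p^3\sigma^3).$$
Since also $\sum_i\gamma_i=(1+o_P(1))p\sigma^2$, the second assertion follows. ∎

We will use repeatedly that
$$\sum_k\mu_kv_kv_k^\top=M,\qquad \sum_{k,l}\mu_k\mu_l\rho_{kl}^2=m,\qquad \theta_k^a\le C\mu_k. \tag{A.8}$$
For $\alpha<3$, these facts give $\sigma^2\le Cn\kappa^2$, and the terms $k=l\in J$ give the reverse bound. In particular $n\sigma\to\infty$ in that case. Put
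$$W=UU^\top-\Sigma,\qquad \Pi_0A=A-\langle A,M\rangle M/m.$$

**Proposition A2.2.** *Let Assumptions 2.1 and 2.3 hold, and let $\mathcal C$ be the covariance operator of $W$.*

*(a) There is an operator $\mathcal C_0$ with $\|\mathcal C-\mathcal C_0\|_{HS}=o(\sigma)$, $\|\mathcal C_0\|_{HS}\sim\sigma$ and $\|\mathcal C_0\|_{op}\le C\sigma/\sqrt n$.*

*(b) The limits (A.7) hold for every centered $F$ with $\|F-W\|_*^2=o(\sigma)$.*

*(c) We have $\|D\|\le C\sigma$ and $\|D-\Pi_0(M\operatorname{diag}(w)M)\|^2=o(\sigma/n)$.*

*Proof.* We separate diagonal and off-diagonal terms, as Heiny, Hu and Seo (2026) do without covariates. With $V=Mx/\sqrt S$, write
$$VV^\top=P+Q,\qquad P=\sum_k\xi_kv_kv_k^\top,\qquad Q=\frac{M(xx^\top)^\circ M}{S}.$$
Then we have the exact identity
$$UU^\top=P+Q+\varepsilon UU^\top,\qquad \varepsilon=1-\|V\|^2=\frac{n^{-1}-x^\top M^\circ x}{S}. \tag{A.9}$$
Lemmas A1.1 and A1.3 give
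$$\mathbb E\varepsilon^2\le C/n,\qquad \mathbb E\langle Q,A\rangle^2\le C\|A\|^2/n^2. \tag{A.10}$$
As the space of matrices has dimension at most $n^2$, it follows that $\|Q\|_*^2\le C/n$.

For coefficients $f_{kl}$, the operator $\sum f_{kl}(v_kv_k^\top)\otimes(v_lv_l^\top)$ has squared Hilbert–Schmidt norm $\sum f_{kl}f_{k'l'}\rho_{kk'}^2\rho_{ll'}^2$. By (A.8),
$$|f_{kl}|\le\delta_1\mu_k1\{k=l\}+\delta_2\mu_k\mu_l\ \Longrightarrow\ \Big\|\sum f_{kl}(v_kv_k^\top)\otimes(v_lv_l^\top)\Big\|_{HS}\le\delta_1\sqrt m+\delta_2m. \tag{A.11}$$

*Parts (a) and (b) for $\alpha<3$.* By (A.9) and (A.10), $\|UU^\top-P\|_*^2\le C/n=o(\sigma)$. Let
$$\mathcal C_0=\kappa\sum_k\theta_k^a\,(v_kv_k^\top)\otimes(v_kv_k^\top).$$
Lemma A1.2 and (A.11), with $\delta_1=o(\kappa)$ and $\delta_2=C/n^2$, show that the covariance of $P$ is within $o(\sigma)$ of $\mathcal C_0$. Moreover, $\|\mathcal C_0\|_{HS}=\sigma$ and
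$$\langle A,\mathcal C_0A\rangle\le C\kappa\sum_k\mu_k\|Av_k\|^2\le C\kappa\|A\|^2.$$
Now (S) gives (a). Case (a) of Lemma A2.1, with $G=W$, gives (b).

*Parts (a) and (b) for $\alpha>3$.* Let $G=M(xx^\top)^\circ M/\bar\mu$, and let $\mathcal C_0$ be its covariance. On symmetric matrices $A=MAM$ we have $\langle A,\mathcal C_0A\rangle=2\|A^\circ\|^2/m^2$. The $m(m+1)/2$ eigenvalues therefore lie in $[0,2/m^2]$, and all but at most $n$ of them equal $2/m^2$. This gives both norm estimates for $\mathcal C_0$. By (A.3), $\mathbb E|\langle G_1,G_2\rangle|^3\le C\sigma^3$.

It remains to prove that $\|W-G\|_*^2=o(1/n)$. We treat the three terms of (A.9) in turn.

First, $\bar\mu/S\to1$ in every $L^r$ by Lemma A1.1. Since $Q-G=(\bar\mu/S-1)G$, Hölder's inequality gives $\|Q-G\|_*^4=o(n^{-2})$.

Second, Hölder's inequality also gives $\operatorname{cov}(\xi_k,\xi_l)=o(\mu_k\mu_l/n^2)$ uniformly in $k\ne l$. As $\kappa=o(n^{-3/2})$, (A.11) yields $\|P-\mathbb EP\|_*^2=o(1/n)$ and $\|P\|_*^2\le C/n$.

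Third, on $\{|\varepsilon|\le n^{-1/4}\}$ we have $\varepsilon UU^\top=\varepsilon(P+Q)/(1-\varepsilon)$, so this part has squared $*$-norm $O(n^{-3/2})$. The rest has squared $*$-norm at most $n^{1/4}\mathbb E|\varepsilon|^3=O(n^{-5/4})$, by (A.3) with $r=q$ and Lemma A1.1.

Parts (a) and (b) now follow from (S) and case (b) of Lemma A2.1.

*Part (c).* We have $D=\Pi_0\Sigma$ and $\mathbb EP=M\operatorname{diag}(w)M$. Subtracting $w_lM$ for some $l\in J$ gives $\|\Pi_0\mathbb EP\|\le C\sqrt n\,\kappa\le C\sigma$.

Next, $\|\mathbb EQ\|^2=o(\sigma/n)$. For $\alpha<3$ this follows from (A.10). For $\alpha>3$ it follows from $\mathbb E\langle Q,A\rangle=\mathbb E[(\bar\mu/S-1)\langle G,A\rangle]$ and the Cauchy–Schwarz inequality.

Finally, for traceless $A=MAM$ with $\|A\|=1$,
$$(\mathbb E\,\varepsilon U^\top AU)^2\le\frac Cn\big(\|\mathcal C\|_{op}+\|D\|^2\big).$$
Taking expectations in (A.9) first gives $\|D\|\le C\sigma$. The last bound is then $o(\sigma/n)$, which proves (c). ∎

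*Proof of Theorem 2.4.* Since $\langle W_i,M\rangle=0$,
$$T_0=\sum_{i\ne j}\langle W_i,W_j\rangle+2(p-1)\sum_i\langle D,W_i\rangle+p(p-1)\|D\|^2. \tag{A.12}$$
Put $b=(p-1)\|D\|^2/(\sqrt2\sigma)$. The middle term has variance at most $4p^3\|\mathcal C\|_{op}\|D\|^2=o(p^2\sigma^2b)$. Hence
$$\frac{T_0}{\sqrt2\,p\sigma}=N_n+b+o_P(1+b). \tag{A.13}$$
For $\alpha>3$, Proposition A2.2(c) gives $\|D\|\le C\sqrt n\,\kappa+o(1/n)=o(1/n)$. Thus $b\to0$, which proves (i).

For $\alpha<3$, choose $l\in J$ with $(\mu_l-\bar\mu)^2\le\Delta/|J|$. Then $\sum_k(\mu_k-\mu_l)^2\le C\Delta$. Since $\mu_k\phi_k=\theta_k^a/(1-a)$,
$$\Lambda=\|\Pi_0(M\operatorname{diag}(\phi)M)\|^2. \tag{A.14}$$
This is unchanged when a constant is added to $\phi$. As $|\phi_k-\phi_l|\le C|\mu_k-\mu_l|$, we obtain $\Lambda\le C\Delta$. Lemma A1.2 and Proposition A2.2(c) give
$$\|D\|^2=\kappa^2\Lambda+o(\kappa^2\Delta+\sigma/n),$$
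and (ii) follows from (A.13).

For (iii), the identity $M\circ M=I-2\operatorname{diag}(h)+H\circ H$ gives $\|M\operatorname{diag}(u)M\|^2\ge2c\|u\|^2$ for every $u$. Also $|\phi_k-\phi_l|\ge c'|\mu_k-\mu_l|$ for all $k,l$. Therefore
$$\Lambda\ge2c\min_t\sum_k(\phi_k-t)^2=\frac cn\sum_{k,l}(\phi_k-\phi_l)^2\ge c''\Delta.\qquad∎$$

*Proof of Theorem 2.8.* The matrices $B_r=M\operatorname{diag}(1_{I_r})M$ sum to $M$ and have Gram matrix $\Omega$. Let $\Pi$ project onto the orthogonal complement of their span. Then $t_{ij}=\langle\Pi(U_iU_i^\top),\Pi(U_jU_j^\top)\rangle$.

Let $u_k$ be $w_k$ minus the value of $w$ at a fixed member of the class of $k$. Lemma A1.2 gives $|u_k|\le C\kappa\min\{1,n^{-1/2}/\mu_k\}$. Hence
$$\|M\operatorname{diag}(u)M\|^2\le\sum_k\mu_ku_k^2\le\begin{cases}C\kappa^2,&\alpha<2,\\ C\kappa^2\sqrt n,&\alpha>2.\end{cases}$$
Both bounds are $o(\sigma/n)$. Proposition A2.2(c) therefore gives $\|\Pi\Sigma\|^2=o(\sigma/n)$.

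Since $I-\Pi$ has rank at most $\sqrt n+1$,
$$\|W-\Pi W\|_*^2\le\|\mathcal C-\mathcal C_0\|_{HS}+(\sqrt n+1)^{1/2}\|\mathcal C_0\|_{op}=o(\sigma).$$
Thus (A.7) holds for $F=\Pi W$. Expand $\sum_{i\ne j}t_{ij}$ as in (A.12), with $\Pi\Sigma$ in place of $D$. Its linear and constant terms are $o_P(p\sigma)$. Finally, (S) and (A.7) give $\sum_{i\ne j}t_{ij}^2=(1+o_P(1))p^2\sigma^2$. ∎

## A3. Proofs for random designs

For a given design, $\mathbb P(M\mathbf X_1=0)\le\{\sup_t\mathbb P(X=t)\}^m$. Rank deficiency and zero residuals thus have exponentially small probability. They affect none of the estimates below, and we ignore them.

The results of Section A2 hold along every admissible sequence of designs. They are therefore uniform over designs and can be applied conditionally on $\mathbf Z$. This proves Theorem 2.6(i).

A prime will mark quantities computed with one random covariate omitted. Then
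$$M=M'-uu^\top,$$
and, given $M'$, the vector $u$ is distributed as a normalized residual for $M'$. Let $f$ be a vector-valued symmetric function of the $d$ covariates, and let $f'$ be any function not involving the omitted one. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that
$$\mathbb E\|f-\mathbb Ef\|^2\le d\,\mathbb E\|f-f'\|^2. \tag{A.15}$$

**Lemma A3.1.** *For $2<\alpha<3$,*
$$\mathbb E\sum_{k\ne l}M_{kl}^4=o(n),\qquad \mathbb E\Delta\le(1+o(1))\bar\mu^2dn\kappa,\qquad \frac{\sigma^2}{n\kappa^2}\xrightarrow{P}1.$$

*Proof.* For a fixed design, (A.10) shows that the diagonal of $UU^\top-P$ has mean squared norm $O(1/n)$. In the mean squared norm of the diagonal of $P$, the cross terms contribute $O(1/n)$, by Lemma A1.2 and (A.8). Thus
$$\mathbb E\|U\|_4^4=\kappa\sum_k\theta_k^a\|v_k\|_4^4+o(n\kappa)\le Cn\kappa. \tag{A.16}$$
Exchangeability of the rows gives $\mathbb E\mu_k=\bar\mu$. By (A.15),
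$$\mathbb E\Delta\le d\,\mathbb E\|u\|_4^4\le Cdn\kappa=o(n). \tag{A.17}$$

Adding a covariate increases $\sum_{k\ne l}H_{kl}^4$ by at most
$$4\sum_{k\ne l}H_{kl}'^3u_ku_l+C\sum_{k,l}\big(H_{kl}'^2u_k^2u_l^2+u_k^4u_l^4\big).$$
The second sum is at most $2\|u\|_4^4$. For $k\ne l$ we have $\mathbb E(u_ku_l\mid M')=-H'_{kl}/m'+D'_{kl}$. The first sum therefore has conditional mean at most $\sqrt n\|D'\|\le Cn\kappa$. Summing over the $d$ covariates proves the first assertion, since $n\kappa\to0$.

It follows that $n^{-1}\sum_k\theta_k^a\|v_k\|_4^4=\bar\mu^2+o_P(1)$, and this average is bounded. Using this for $M'$ in (A.16) sharpens (A.17) to the second assertion.

For the third, $\sum_k\theta_k^{2a}=n+o_P(n)$, and
$$\sum_{k\ne l}\mu_k\mu_l\rho_{kl}^4\le C\sum_{k\ne l}M_{kl}^4+2\,\#\{k:\mu_k<\bar\mu/2\}=o_P(n).\qquad∎$$

**Lemma A3.2.** *If $2<\alpha<3$ and $dn\kappa\to\infty$, then $\Lambda/(dn\kappa)\xrightarrow{P}K_\alpha$.*

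*Proof.* Scale the covariates as in Section A1, and let $y_{jk}$ be the square of entry $k$ of covariate $j$. Fix $\epsilon\in(0,1)$. Call $(j,k)$ *marked* if $\epsilon\le y_{jk}\le1/\epsilon$, and let $I$ be the set of rows containing a marked pair. The expected number of marked pairs is of order $dn\kappa$.

*Step 1: one marked row.* Condition on $(j,k)$ being marked, and write $y=y_{jk}$. Row $k$ contains another marked pair with probability $O(d\kappa)=o(1)$. We claim that
$$\theta_k=\frac1{1+y}+o_P(1),\qquad \sum_{l\ne k}M_{kl}^2|1-\theta_l|=o_P(1). \tag{A.18}$$

Omit covariate $j$. Its scaled residual is $\pm\sqrt y\,M'e_k+r$, where $r$ is the contribution of its other entries. The law of large numbers and (A.3) give $\|r\|^2=\bar\mu+o_P(1)$ and $\max_l|r_l|=o_P(1)$. Lemma A3.1 and exchangeability give $\mu_k'=\bar\mu+o_P(1)$ and $\max_{l\ne k}|M'_{kl}|=o_P(1)$. Hence
$$u_k^2=\frac{\bar\mu y}{1+y}+o_P(1),\qquad \max_{l\ne k}u_l^2=o_P(1).$$
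This proves the first claim, and allows us to replace $\theta_l$ by $\theta_l'$ in the second.

With probability tending to one, $M_{kl}^2\le C_\epsilon(M_{kl}'^2+r_l^2)$ for all $l$. Exchangeability and $\mathbb E(r_l^2\mid M')\le1/n$ give
$$\mathbb E\sum_l(M_{kl}'^2+r_l^2)|1-\theta_l'|\le\frac2n\,\mathbb E\sum_l|1-\theta_l'|\to0.$$
This proves (A.18).

*Step 2: the unmarked rows.* Let $\psi$ be continuous on $[0,\infty)$. All quantities in (A.18) are bounded. Thus $\sum_{k\in I}\psi(\theta_k)$ differs by $o(dn\kappa)$ in $L^1$ from the sum of $\psi(1/(1+y_{jk}))$ over marked pairs. The latter sum has variance $O(dn\kappa)$, so
$$\frac1{dn\kappa}\sum_{k\in I}\psi(\theta_k)\xrightarrow{L^1}\frac1{c_a}\int_\epsilon^{1/\epsilon}\psi\Big(\frac1{1+y}\Big)\nu(dy). \tag{A.19}$$
For $\psi(\theta)=(1-\theta)^2$, the right side tends to $1$ as $\epsilon\to0$. This matches the upper bound on $\mathbb E\Delta$ in Lemma A3.1. Consequently
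$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1{dn\kappa}\,\mathbb E\sum_{k\notin I}(1-\theta_k)^2=0. \tag{A.20}$$

*Step 3: evaluation of $\Lambda$.* In (A.14), add a constant to $\phi$ to obtain
$$\tilde\phi_k=\frac{1-\theta_k^{a-1}}{(a-1)\bar\mu},\qquad \mu_k\tilde\phi_k=f(\theta_k),\qquad f(\theta)=\frac{\theta-\theta^a}{a-1}.$$
We have $|\tilde\phi_k|\le C|1-\theta_k|$ and $f(\theta)=1-\theta+O((1-\theta)^2)$. Since $\sum_k(1-\theta_k)=0$, the trace of $M\operatorname{diag}(\tilde\phi)M$ is $O(\Delta)$. Removing $\Pi_0$ from (A.14) therefore changes $\Lambda$ by $O(\Delta^2/n)=o_P(dn\kappa)$.

The rows outside $I$ contribute a matrix of squared norm at most $C\sum_{k\notin I}(1-\theta_k)^2$, which is controlled by (A.20). By (A.18), the contribution of $I$ has squared norm
$$\sum_{k,l\in I}M_{kl}^2\tilde\phi_k\tilde\phi_l=\sum_{k\in I}f(\theta_k)^2+o_P(dn\kappa).$$
Apply (A.19) with $\psi=f^2$ and let $\epsilon\to0$. This gives
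$$\frac{\Lambda}{dn\kappa}\xrightarrow{P}\frac{a}{c_a(a-1)^2}\int_0^1(\theta-\theta^a)^2\theta^{a-1}(1-\theta)^{-a-1}d\theta>0.$$
By analytic continuation of the beta function in its second argument, the integral equals
$$\mathrm B(a+2,-a)-2\mathrm B(2a+1,-a)+\mathrm B(3a,-a).$$
Since $\Gamma(2-a)=a(a-1)\Gamma(-a)$, the limit is $K_\alpha$. ∎

*Proof of Theorem 2.6(ii).* By passing to subsequences, we may assume that $dn\kappa$ is bounded or tends to infinity. Lemma A3.1 gives $\sqrt n\,\kappa\Delta=O_P(\lambda_n)$ and $\sigma=(1+o_P(1))\sqrt n\,\kappa$. In the bounded case $\lambda_n\to0$, and Theorem 2.4(ii) gives the result. In the other case, insert Lemma A3.2 into Theorem 2.4(ii). ∎

*Proof of Theorem 2.6(iii).* Let $Y$ be the normalized residual of the same error vector for the design $\mathbf 1$. Exchangeability gives $\mathbb EYY^\top=(I-\mathbf 1\mathbf 1^\top/n)/(n-1)$. Also $MY=(1-Y^\top HY)^{1/2}U$. Hence, conditionally on $\mathbf Z$,
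$$\Sigma=\frac M{n-1}+\mathbb E\big[(Y^\top HY)UU^\top\big],\qquad \mathbb E\|UU^\top-YY^\top\|^2=2\,\mathbb EY^\top HY=\frac{2d}{n-1}. \tag{A.21}$$

*Sufficiency.* Let $d=o(\sqrt n)$, and take $\sigma=\sqrt n\,\kappa\asymp n^{-1/2}$. By (A.21), $\|UU^\top-YY^\top\|_*^2=o(\sigma)$. Proposition A2.2 for the design $\mathbf 1$, together with (S), shows that (A.13) holds conditionally on $\mathbf Z$, with $b\asymp n^{3/2}\|D\|^2$. It remains to prove that $\mathbb E\|D\|^2\le Cd/n^2$.

We have $UU^\top=MU'U'^\top M+(u^\top U')^2UU^\top$. Therefore $\Sigma=M\Sigma'M+\Xi$, where $\Xi$ is positive semidefinite with trace $u^\top\Sigma'u\le1/m+\|D'u\|$. Since $\|MD'M-D'\|\le2\|D'u\|$,
$$\|D-D'\|\le3\|D'u\|+C/n.$$
By (A.21), $\|\Sigma'\|_{op}\le d/(n-1)$. Thus
$$\mathbb E(\|D'u\|^2\mid M')=\operatorname{tr}(D'^2\Sigma')\le\frac{Cd}{n}\|D'\|^2.$$
The matrix $\mathbb ED$ is permutation invariant, traceless and annihilates $\mathbf 1$, so it is zero. Now (A.15) gives
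$$\mathbb E\|D\|^2\le\frac{Cd}{n^2}+\frac{Cd^2}{n}\,\mathbb E\|D'\|^2.$$
We have $D=0$ when $d=0$, and $Cd^2/n\le1/2$ for large $n$. Induction on the number of covariates yields $\mathbb E\|D\|^2\le2Cd/n^2$.

*A lower bound on the bias.* Let $d\to\infty$ with $d=o(n)$. We show that
$$\frac{d}{n^2\|D\|^2}=O_P(1). \tag{A.22}$$
Fix $\epsilon>0$. The vector $Y$ lies within $\epsilon$ of $\pm e_k$ with probability at least $c_\epsilon/n$. Indeed, it suffices that $\sum_{l\ne k}x_l^2$ be bounded by a constant and that $|x_k|$ exceed a much larger constant. If $2\epsilon\le h_k\le1-2\epsilon$, then (A.21) gives, for large $n$,
$$D_{kk}\ge\mathbb E\big[(HY)_k^2(MY)_k^2\big]-O(d/n^2)\ge\frac{c_\epsilon\epsilon^4}{2n}.$$

To count such rows, now call $(j,k)$ marked if $1\le y_{jk}\le2$. There are $(1-2^{-a}+o_P(1))d$ marked pairs. Condition on $(j,k)$ being marked. Row $k$ contains another marked pair with probability $O(d/n)$.

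Omit covariate $j$, and let $Y_j$ be its centered and normalized version. Exchangeability gives $\mathbb Eh_k'=d/n$ and $\mathbb E(Y_j^\top H'Y_j\mid Y_j)=(d-1)/(n-1)$. The scaled entries of the covariate have sum $O_P(1)$, by the truncation used in Lemma A1.3. Therefore
$$h_k=h_k'+u_k^2=Y_{jk}^2+o_P(1)=\frac{y_{jk}}{y_{jk}+\sum_{l\ne k}y_{jl}}+o_P(1).$$
Here $\sum_{l\ne k}y_{jl}\xrightarrow{d}\zeta\in(0,\infty)$. The conditional probability that $h_k\notin[2\epsilon,1-2\epsilon]$ thus tends to zero as $n\to\infty$ and then $\epsilon\to0$. By Markov's inequality, with probability as close to one as we wish, at least $(1-2^{-a})d/2$ rows have leverage in this interval. This proves (A.22).

*Necessity.* Passing to a subsequence, let $d\ge c\sqrt n$. Put $B=\mathbb E(T_0\mid\mathbf Z)=p(p-1)\|D\|^2$. From (A.12) and $\|\Sigma\|_{op}\le1/m+\|D\|$,
$$\operatorname{var}(T_0\mid\mathbf Z)\le2p^2\|\Sigma\|^2+4p^3\operatorname{tr}(D^2\Sigma)\le C(n+B+B^{3/2}).$$
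The normalized statistic can therefore be written as $b+\eta$, where
$$b\asymp B/\sqrt n,\qquad \mathbb E(\eta\mid\mathbf Z)=0,\qquad \mathbb E(\eta^2\mid\mathbf Z)\le C(1+b^{3/2}).$$
By (A.22), $1/b=O_P(\sqrt n/d)$. This proves divergence when $d/\sqrt n\to\infty$.

Finally, suppose that $b+\eta\xrightarrow{d}N(0,1)$. The variance bound forces $b$ to be tight. Let $(b_\infty,\eta_\infty)$ be a subsequential limit, so that $b_\infty>0$ almost surely. For continuous $\psi$ with compact support, uniform integrability gives $\mathbb E\,\eta_\infty\psi(b_\infty)=0$. Hence $\mathbb E(b_\infty+\eta_\infty\mid b_\infty)=b_\infty>0$, which is impossible for a standard normal variable. ∎
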